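Claude

*Autonomous unpublished manuscript*

Statistics

# A direct proof of the risk bound for semiparametric projection density estimation

## Abstract

Under an $m$-sample density ratio model, Aubin and Leoni-Aubin estimate a density by projecting the maximum empirical likelihood distribution on the first $k_n$ elements of a uniformly bounded orthonormal basis. Their theorem states that the mean integrated square error equals the truncation error plus $\mathcal O(k_n/n)$. We give an elementary, self-contained proof based on a single likelihood comparison. It needs no Lagrange multipliers, consistency result or asymptotic normality. We assume comparable sample sizes and the classical smoothness and rank conditions, and the likelihood is maximized over a neighbourhood of the true parameter.

## Résumé

**Une preuve directe de la borne de risque pour l'estimation semiparamétrique de la densité par projection.** Nous donnons une preuve élémentaire du théorème d'Aubin et Leoni-Aubin : pour une base uniformément bornée, le risque quadratique intégré de leur estimateur est la somme de l'erreur de troncature et d'un terme en $\mathcal O(k_n/n)$. Nous supposons les tailles d'échantillons comparables et les conditions classiques de régularité et de rang satisfaites ; la vraisemblance est maximisée sur un voisinage du vrai paramètre.

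## Version française abrégée

La vraisemblance empirique se factorise selon (7). En comparant son maximum à sa valeur en un point explicite, on obtient l'inégalité (10), qui contrôle à la fois les poids et le paramètre estimés. Sous les conditions de la Section 2, le Théorème 4.1 en résulte par l'identité de Parseval.

## 1. Introduction

Consider $m$ independent samples, of sizes $n_1,\dots,n_m$, drawn from laws $G_1,\dots,G_m$ whose densities satisfy

$$g_k(x)=w(x,\theta_k^0)\,g_m(x),\qquad k=1,\dots,m-1. \tag{1}$$

The function $w>0$ is known, while $g_m$ and the parameters $\theta^0_k\in\mathbb R^d$ are not. Empirical likelihood inference for this model was developed in [12] and [5].

Aubin and Leoni-Aubin [1] (see also [2]) introduced a projection estimator of $g_m$ that uses all the samples. Their Theorem 4.1 gives the order of its mean integrated square error. The proof outlined there compares it with an ideal estimator built from the true parameter. It rests on the asymptotic theory of [5], in which the Lagrange multipliers are implicit functions of the parameter and a root of the estimating equations is shown to exist, to be consistent and to be asymptotically normal. This gives a bound in probability, from which one must still pass to a bound in expectation.

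We keep the ideal estimator and dispense with this theory. The only fact we use about the maximizer is that its likelihood is at least that of one explicit competitor. This gives the bound in expectation directly.

Section 2 states the assumptions and factorizes the likelihood. Section 3 recalls the estimator, Section 4 contains the proof, and Section 5 closes with some remarks.

## 2. Likelihood in the density ratio model

Let $n=\sum_k n_k$, let $t_1,\dots,t_n$ be the pooled data, and let $y_i$ be the (nonrandom) index of the sample containing $t_i$. For $\theta\in\mathbb R^N$, $N=(m-1)d$, write $w_k=w(x,\theta_k)$ if $k<m$, and $w_m=1$. A superscript $0$ means evaluation at $\theta^0$, and $|\cdot|$ is the Euclidean norm. The log-likelihood and its constraint set are

$$l(\theta,p)=\sum_{i=1}^n\log\{p_i\,w_{y_i}(t_i,\theta)\},\qquad 
\mathcal C_\theta=\Big\{p\in\mathbb R_+^n:\ \sum_{i=1}^n p_i\,w_k(t_i,\theta)=1,\ k=1,\dots,m\Big\}.$$

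We take the classical regularity conditions in the following form.

**(C1)** There is $\rho>0$ such that $n_k/n\geqslant\rho$ for all $k$ and $n$.

**(C2)** Near each $\theta_k^0$, the function $w(x,\cdot)$ is of class $C^2$, and both $w$ and the norm of its Hessian are bounded by a $G_m$-integrable function $W(x)$.

**(C3)** For each $k<m$, the $d$ components of $\nabla w(\cdot,\theta^0_k)$ are linearly independent modulo $G_m$-null sets.

Ref. [1] does not list its conditions and refers to [5, Theorem 1], whose wording we have not been able to consult. The standard conditions for that theory are those of Qin and Lawless [13], applied to the functions $w_k-1$. They require integrable envelopes for $|w_k-1|^3$ and for two continuous derivatives, a nonsingular covariance matrix, and an expected Jacobian of full column rank. They imply (C2) and (C3). In any case, the information matrix for $\theta$ is singular when (C3) fails.

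Conditions (C2) and (C3) enter only through two inequalities.

**Lemma 2.1.** *Assume* (C2) *and* (C3), *and let $\Theta$ be a small enough closed ball centred at $\theta^0$. There are $H\in L^2(G_m)$ and $c>0$ such that, for all $\theta,\theta'\in\Theta$ and all $k$,*

$$\big|\sqrt{w_k(x,\theta)}-\sqrt{w_k(x,\theta')}\big|\leqslant H(x)\,|\theta-\theta'|, \tag{2}$$

$$\Delta(\theta):=\int\frac{\sum_k\big(\sqrt{w_k}-\sqrt{w_k^0}\big)^2}{\sum_k w_k}\,\mathrm dG_m\geqslant c\,|\theta-\theta^0|^2. \tag{3}$$

**Proof.** For (2) we use Glaeser's argument [6]. Suppose (C2) holds within distance $2r$ of $\theta_k^0$. Within distance $r$, a step of length $t\leqslant r$ against the gradient gives $0<w-t|\nabla w|+t^2W/2$. The choice $t=r\sqrt{w/W}$ yields $|\nabla\sqrt w|\leqslant(r+1/r)\sqrt W=:H$.

If (3) failed on every ball, $\Delta(\theta)/|\theta-\theta^0|^2$ would tend to $0$ along a sequence $\theta\to\theta^0$, and we could assume that $(\theta-\theta^0)/|\theta-\theta^0|$ tends to a unit vector $v$. Fatou's lemma would give $v_k\cdot\nabla w(\cdot,\theta_k^0)=0$ almost everywhere for every $k<m$, contrary to (C3). □

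From now on, $\Theta$ is any compact set containing $\theta^0$ on which (2) and (3) hold. Let $(\hat\theta,\hat p)$ be a measurable maximizer of $l$ over $\theta\in\Theta$, $p\in\mathcal C_\theta$. By compactness it exists as soon as $l$ is finite somewhere on this set. Otherwise, let $\hat p$ be any probability vector. We only use that, whenever $l(\theta^0,\cdot)$ is finite somewhere on $\mathcal C_{\theta^0}$,

$$\hat\theta\in\Theta,\qquad \hat p\in\mathcal C_{\hat\theta},\qquad l(\hat\theta,\hat p)\geqslant l(\theta^0,p)\ \text{ for all }p\in\mathcal C_{\theta^0}. \tag{4}$$

The local maximizer over $|\theta-\theta^0|\leqslant n^{-1/3}$, considered in [13], is therefore covered as well.

We now use the change of variables familiar from case-control studies (see [11,12]). Put

$$s(x,\theta)=\big(\sqrt{n_kw_k/n}\,\big)_{1\leqslant k\leqslant m},\qquad \sigma=s/|s|,\qquad z_i=np_i\,|s(t_i,\theta)|^2 .$$

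By (2), $s(x,\cdot)$ is $H(x)$-Lipschitz. By (C1) and (1), for functions $f_1,\dots,f_m$ whose expectations exist,

$$\rho\leqslant\rho\sum_kw_k\leqslant|s|^2\leqslant\sum_kw_k, \tag{5}$$

$$\frac1n\sum_i\mathbb E f_{y_i}(t_i)=\int\sum_k(s_k^0)^2f_k\,\mathrm dG_m. \tag{6}$$

Since $n_kp_iw_k(t_i,\theta)=z_i\sigma_k(t_i,\theta)^2$, every $p\in\mathcal C_\theta$ satisfies $\sum_iz_i=n$, and

$$l(\theta,p)=\sum_i\log z_i+2\Lambda(\theta)+\text{const},\qquad \Lambda(\theta):=\sum_i\log\frac{\sigma_{y_i}(t_i,\theta)}{\sigma^0_{y_i}(t_i)}, \tag{7}$$

where the constant does not depend on $(\theta,p)$.

## 3. The semiparametric projection estimator

Refs. [4] and [5] smooth the weights $\hat p_i$ with a kernel, whereas [1] combines them with the projection method of [3]. Let $\mu$ be a finite measure and let $(e_j)_{j\geqslant1}$ be an orthonormal basis of $L^2(\mu)$ with $\sup_j\|e_j\|_\infty\leqslant M$. Suppose that $g_m=\mathrm dG_m/\mathrm d\mu=\sum_ja_je_j$ belongs to $L^2(\mu)$. The estimator of [1] is

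$$\hat g_{m_n}=\sum_{j=1}^{k_n}\hat a_je_j,\qquad \hat a_j=\sum_i\hat p_i\,e_j(t_i).$$

As in [1], we compare $\hat a_j$ with an ideal coefficient,

$$\tilde a_j=\sum_i\tilde p_i\,e_j(t_i),\qquad \tilde p_i=\frac1{n|s^0(t_i)|^2}=\frac{\sigma^0_m(t_i)^2}{n_m}.$$

By (6), $\mathbb E\tilde a_j=a_j$. The $n$ terms of $\tilde a_j$ are independent and bounded by $M/(\rho n)$, so

$$\mathbb E(\tilde a_j-a_j)^2\leqslant M^2/(\rho^2n). \tag{8}$$

## 4. Asymptotic results

**Theorem 4.1.** *Assume* (C1)–(C3), *with $\Theta$ as in Lemma* 2.1. *More generally, assume* (C1), *and* (2) *and* (3) *on a compact set $\Theta\ni\theta^0$. Then, uniformly in $k_n\geqslant1$,*

$$\mathbb E\|\hat g_{m_n}-g_m\|^2=\mathcal O\Big(\frac{k_n}n\Big)+\sum_{j>k_n}a_j^2 .$$

We need one general inequality. It is Maurer's contraction argument [9], applied with a quadratic offset as in [8] (see also [7]). We include its short proof.

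**Lemma 4.2.** *Let $(F_i,L_i)$, $1\leqslant i\leqslant n$, be independent, where $F_i$ is a random $L_i$-Lipschitz function on $\Theta$, $F_i(\theta^0)=0$ and $\mathbb EL_i^2<\infty$. For every $b>0$,*

$$\mathbb E\sup_{\theta\in\Theta}\Big\{\sum_i(F_i-\mathbb EF_i)(\theta)-b|\theta-\theta^0|^2\Big\}\leqslant\frac{2N}b\sum_i\mathbb EL_i^2 .$$

**Proof.** Translate so that $\theta^0=0$. Take independent copies $(F_i',L_i')$ and independent uniform signs $\xi_i$. By Jensen's inequality and symmetry, replacing each $F_i-\mathbb EF_i$ by $\xi_i(F_i-F_i')$ can only increase the left side.

Let $\eta\sim\mathcal N(0,\frac\pi2I_N)$, so that $\mathbb E|\eta\cdot u|=|u|$. For a bounded $f$, an $L$-Lipschitz $\psi$ and $u,v\in\Theta$,

$$\begin{aligned}(f+\psi)(u)+(f-\psi)(v)&\leqslant\mathbb E\{f(u)+f(v)+L|\eta\cdot(u-v)|\}\\&\leqslant\mathbb E\sup_\theta\{f(\theta)+L\eta\cdot\theta\}+\mathbb E\sup_\theta\{f(\theta)-L\eta\cdot\theta\}.\end{aligned}$$

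Taking the supremum over $u,v$ gives $\mathbb E\sup(f+\xi_1\psi)\leqslant\mathbb E\sup_\theta\{f(\theta)+L\eta\cdot\theta\}$.

Apply this to one index $i$ at a time, conditionally on all variables other than $\xi_i$. The sum becomes $V\cdot\theta$, where $V=\sum_i(L_i+L_i')\eta_i$ and the $\eta_i$ are independent copies of $\eta$. Finally, $V\cdot\theta-b|\theta|^2\leqslant|V|^2/(4b)$ and $\mathbb E|V|^2\leqslant2\pi N\sum_i\mathbb EL_i^2$. □

**Proof of Theorem 4.1.** All constants below are independent of $n$ and $j$.

*Step 1: a competitor at $\theta^0$.* We construct an event $A$ with $\mathbb P(A^c)=\mathcal O(1/n)$ and, on $A$, a point $p^*\in\mathcal C_{\theta^0}$ whose coordinates $z_i^*=p_i^*/\tilde p_i$ satisfy

$$\sum_i\log z_i^*\geqslant-R,\qquad\text{where } R\geqslant0,\quad\mathbb ER=\mathcal O(1).$$

Let $\phi$ be a vector formed by a maximal subfamily of the functions $w_k^0-1$ that is linearly independent modulo $G_m$-null sets. If this family is empty, take $p^*=\tilde p$ and $R=0$. Otherwise, put $h_i=\phi(t_i)/|s^0(t_i)|^2$, $\bar h=n^{-1}\sum_ih_i$ and $S=n^{-1}\sum_ih_ih_i^t-\bar h\bar h^t$. We use the Euclidean likelihood weights (see [10])

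$$z_i^*=1-(h_i-\bar h)^tS^{-1}\bar h .$$

By (5) and (6), the $h_i$ are uniformly bounded, $\mathbb E\bar h=0$, and

$$\frac1n\sum_i\mathbb Eh_ih_i^t\succeq\int\frac{\phi\phi^t}{\sum_kw_k^0}\,\mathrm dG_m\succeq2\kappa I\quad\text{for some }\kappa>0 .$$

So the event $A=\{S\succeq\kappa I,\ \min_iz_i^*\geqslant1/2\}$ occurs whenever $\bar h$ and $n^{-1}\sum_ih_ih_i^t$ are within a small fixed distance of their means. Chebyshev's inequality gives $\mathbb P(A^c)=\mathcal O(1/n)$.

By construction, $\sum_iz_i^*h_i=0$ and $\sum_iz_i^*=n$. The first identity says that the $m$ sums $\sum_ip_i^*w_k^0(t_i)$ are almost surely equal, and the second that their common value is $1$. Thus $p^*\in\mathcal C_{\theta^0}$ on $A$. Since $\log z\geqslant(z-1)-(z-1)^2$ for $z\geqslant1/2$,

$$\sum_i\log z_i^*\geqslant-n\bar h^tS^{-1}\bar h\geqslant-n|\bar h|^2/\kappa=:-R\quad\text{on }A .$$

We have $\mathbb ER=\mathcal O(1)$, because $\bar h$ is a centred average of bounded independent vectors.

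*Step 2: an upper bound for $\Lambda$.* We show that, for some $a>0$,

$$Z:=\sup_{\theta\in\Theta}\{\Lambda(\theta)+an|\theta-\theta^0|^2\}\geqslant0\quad\text{satisfies}\quad\mathbb EZ=\mathcal O(1).$$

The map $s\mapsto s/|s|$ is not Lipschitz near $0$. For $0<\varepsilon\leqslant1/2$, we therefore replace $\sigma_k$ by

$$\tau_k=1-\frac{|s|-s_k}{\max(|s|,\varepsilon|s^0|)}\in[\sigma_k,1],$$

which equals $\sigma_k$ outside $D_\theta=\{x:|s|<\varepsilon|s^0|\}$. As functions of $s$, the numerator is $2$-Lipschitz and the denominator is $1$-Lipschitz, and their ratio lies in $[0,1]$. Hence $\tau_k$ is $3/(\varepsilon|s^0|)$-Lipschitz in $s$.

Put $F_i(\theta)=\tau_{y_i}(t_i,\theta)/\sigma^0_{y_i}(t_i)-1$. Then $F_i(\theta^0)=0$, and $\Lambda\leqslant\sum_iF_i$ because $\log x\leqslant x-1$. The function $F_i$ has Lipschitz constant $L_i=3H(t_i)/(\varepsilon s^0_{y_i}(t_i))$. By (6), $\sum_i\mathbb EL_i^2=9mn\varepsilon^{-2}\int H^2\,\mathrm dG_m$ and

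$$\frac1n\sum_i\mathbb EF_i(\theta)=\int|s^0|^2(\sigma^0\cdot\tau-1)\,\mathrm dG_m\leqslant-\int|s^0|^2(1-\sigma^0\cdot\sigma)\,\mathrm dG_m+m\int_{D_\theta}|s^0|^2\,\mathrm dG_m. \tag{9}$$

Lagrange's identity for the unit vectors $\sigma$ and $\sigma^0$ gives

$$2(1-\sigma^0\cdot\sigma)\geqslant1-(\sigma^0\cdot\sigma)^2\geqslant\sum_{k<m}(\sigma_k\sigma_m^0-\sigma_m\sigma_k^0)^2\geqslant\frac{\rho^2\sum_k\big(\sqrt{w_k}-\sqrt{w_k^0}\big)^2}{|s|^2\,|s^0|^2}.$$

By (5) and (3), the first term on the right of (9) is thus at most $-3a|\theta-\theta^0|^2$, with $a=c\rho^2/6$.

On $D_\theta$ we have $|s^0|\leqslant2|s-s^0|\leqslant2H|\theta-\theta^0|$ and, by (5), $\sum_kw_k^0>\rho/\varepsilon^2$. So the second term is at most

$$4m\,|\theta-\theta^0|^2\int_{\{\sum_kw_k^0>\rho/\varepsilon^2\}}H^2\,\mathrm dG_m .$$

Fix $\varepsilon$, independent of $n$ and $\theta$, so small that this is at most $a|\theta-\theta^0|^2$. Then $\sum_i\mathbb EF_i(\theta)\leqslant-2an|\theta-\theta^0|^2$, and Lemma 4.2 with $b=an$ gives $\mathbb EZ=\mathcal O(1)$.

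*Step 3: the comparison.* Let $\hat z_i=n\hat p_i|s(t_i,\hat\theta)|^2$. On $A$, (4), (7) and Step 1 give $\sum_i\log\hat z_i+2\Lambda(\hat\theta)\geqslant-R$. As usual in Hellinger bounds (see [14]), $\log z\leqslant2(\sqrt z-1)$ and $\sum_i\hat z_i=n$ imply $\sum_i\log\hat z_i\leqslant-\sum_i(\sqrt{\hat z_i}-1)^2$. Hence

$$\sum_i\big(\sqrt{\hat z_i}-1\big)^2+2an\,|\hat\theta-\theta^0|^2\leqslant R+2Z\qquad\text{on }A. \tag{10}$$

Let $K=n^{-1}\sum_iH(t_i)/|s^0(t_i)|$ and $B^2=\int H^2\,\mathrm dG_m$. By (6), $\mathbb EK\leqslant B$ and $\operatorname{Var}K\leqslant B^2/n$. So $A'=A\cap\{K\leqslant B+1\}$ also has probability $1-\mathcal O(1/n)$.

We have $n_m\hat p_i=\hat z_i\,\sigma_m(t_i,\hat\theta)^2$ and $|\sigma_m^2-(\sigma_m^0)^2|\leqslant2|\sigma-\sigma^0|\leqslant4|s-s^0|/|s^0|$. Also, $\sum_i|\hat z_i-1|\leqslant2\{n\sum_i(\sqrt{\hat z_i}-1)^2\}^{1/2}$ by the Cauchy–Schwarz inequality. With (10), we obtain on $A'$

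$$\sum_i|\hat p_i-\tilde p_i|\leqslant\frac1{n_m}\Big(\sum_i|\hat z_i-1|+4nK|\hat\theta-\theta^0|\Big)\leqslant C\sqrt{\frac{R+2Z}n}$$

for a constant $C$. Outside $A'$ we still have $|\hat a_j-a_j|\leqslant2M$, since $\hat p$ is a probability vector. Using (8),

$$\mathbb E(\hat a_j-a_j)^2\leqslant\frac{2M^2C^2\,\mathbb E(R+2Z)}n+\frac{2M^2}{\rho^2n}+4M^2\{1-\mathbb P(A')\}=\mathcal O\Big(\frac1n\Big),$$

uniformly in $j$. Parseval's identity, $\|\hat g_{m_n}-g_m\|^2=\sum_{j\leqslant k_n}(\hat a_j-a_j)^2+\sum_{j>k_n}a_j^2$, completes the proof. □

The rates of [1, Corollary 4.2] follow by summing the tail of the series.

**Corollary 4.3.** *Under the assumptions of Theorem* 4.1:

(i) *if $a_j=\mathcal O(j^{-\gamma})$ with $\gamma>1/2$, the choice $k_n=\lceil n^{1/(2\gamma)}\rceil$ gives $\mathbb E\|\hat g_{m_n}-g_m\|^2=\mathcal O(n^{-1+1/(2\gamma)})$;*

(ii) *if $a_j=\mathcal O(\beta^{-j})$ with $\beta>1$, the choice $k_n=\lceil\log n/(2\log\beta)\rceil$ gives $\mathbb E\|\hat g_{m_n}-g_m\|^2=\mathcal O(n^{-1}\log n)$.*

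## 5. Conclusions and perspectives

Inequality (10) takes the place of the asymptotic analysis of the estimating equations. It controls the weights and the parameter together, and its right side has bounded expectation. Neither third moments of $w$ nor a nonsingular covariance matrix for the constraints is needed.

The proof also applies to the other densities $g_k\in L^2(\mu)$, estimated with the probability weights $\hat p_iw(t_i,\hat\theta_k)$ (any probability vector if there is no maximizer). It suffices to replace $\sigma_m$ and $n_m$ by $\sigma_k$ and $n_k$ in the ideal weights $\sigma_m^0(t_i)^2/n_m$ and in Step 3.

The set $\Theta$ is small in Lemma 2.1 because (C2) and (C3) are local conditions. If they hold, Theorem 4.1 extends to the global maximizer over any compact set containing $\theta^0$ on which (2) holds and $\theta^0$ is identifiable. Indeed, $\Delta$ is then positive away from $\theta^0$ and lower semicontinuous by Fatou's lemma, so (3) holds on the whole set.

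The argument gives the order of the risk but not its leading constant. It therefore does not address the comparison with the one-sample estimator in [1, Proposition 4.3].
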